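\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\Box$\endtrivlist}

\newcommand{\bo}{{\circ}}
\newcommand{\LL}{\ensuremath{\mathrm{L}}}
\newcommand{\Lo}{\ensuremath{\mathrm{L}_\circ}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\SRC}{\ensuremath{\mathrm{S}\mathcal{R}\mathrm{C}}}
\newcommand{\FSRC}{\ensuremath{\mathrm{FS}\mathcal{R}\mathrm{C}}}

\begin{document}

\title{A direct proof that consistency operators preserve strong real completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
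Let \LL\ be a semilinear core expansion of the fuzzy logic MTL (finitary and in a countable language), and let \Lo\ be its expansion with the consistency operator of Coniglio, Esteva and Godo. These authors proved that \Lo\ is strongly complete for its chains on the real unit interval if and only if \LL\ is. We give a short proof from the definitions. The inference rules of \Lo\ are written as premises for \LL\ with the help of one new variable, and a single application of the completeness of \LL\ then produces the countermodel. No prime theories, quotient algebras or embeddings are needed. The same argument applies to finite strong completeness.
\end{abstract}

\section{Introduction}

In a borderline case of a vague predicate, both a sentence and its negation may be true to a positive degree. {\em Mathematical Fuzzy Logic}~\cite{Haj} models such degrees by linearly ordered algebras, the intended ones being those on the real interval $[0,1]$. Accordingly, a central question about a fuzzy calculus is whether every underivable inference can be refuted on $[0,1]$. This property is called {\em strong real completeness}. It holds, for instance, for the monoidal t-norm based logic MTL~\cite{EG,JM}.

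When consequence is required to preserve lower bounds of truth degrees~\cite{Bou}, many fuzzy logics become paraconsistent~\cite{Ert}. Coniglio, Esteva and Godo~\cite{CEG} turned them into {\em Logics of Formal Inconsistency} (LFIs, see~\cite{CCM}) by adding a primitive consistency connective $\bo$. To each semilinear core expansion \LL\ of MTL they associate a calculus \Lo, and their main completeness result \cite[Theorem~4.8]{CEG} says that \Lo\ is strongly real complete exactly when \LL\ is.\footnote{Numbering refers to the arXiv version of~\cite{CEG}. Throughout, logics are finitary and languages are countable, as in the general theory on which the proof in~\cite{CEG} rests.}

Their proof that completeness passes from \LL\ to \Lo\ follows the pattern used for truth hedges by Esteva, Godo and Noguera~\cite{EGN}. It has three stages.
\begin{enumerate}
\item \Lo\ is complete for its countable chains. This comes from a semilinearity criterion of Cintula and Noguera~\cite{CN}, which rests on the proof by cases property, the extension of theories to prime theories, and the Lindenbaum--Tarski construction.
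\item The $\bo$-free reduct of a countable chain embeds into a real chain. This comes from the characterization of strong completeness by embeddability~\cite{Dist,CN}, which is proved by means of the diagram of the chain.
\item The operator $\bo$ is extended from the image of the embedding to $[0,1]$ by taking suprema.
\end{enumerate}
We know of no other proof. The later studies~\cite{EFFG,FGR} concentrate on operators that are determined by the underlying algebra, which in general those of \Lo\ are not.

In the present paper the first two stages, with the general theorems behind them, are replaced by one elementary lemma. Its proof consists of substituting a suitable finite disjunction for a variable in a derivation. Only the third stage is kept, and the real countermodel is reached without constructing any intermediate algebra.

Several ingredients are borrowed. The supremum is that of~\cite{CEG,EGN}. Reading compound formulas as variables is a familiar device, used for example in H\'ajek's treatment of probability~\cite[Section~8.4]{Haj}. Premises $\psi\to q$ with a new variable $q$ are used in~\cite{Dist} to keep many formulas below $1$ at once, and our choice of a disjunction is a finite analogue of Lindenbaum's argument. What we add is the use of such a variable to express the {\em inference rules} themselves, which is what makes the intermediate chain unnecessary.

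Sections~\ref{pre1} and~\ref{pre2} fix the definitions. Section~\ref{main} contains the lemma, the theorem and two corollaries, and Section~\ref{conclu} has some closing comments.

\section{Preliminaries I: fuzzy logics and real completeness}\label{pre1}

The logic MTL~\cite{EG} has connectives $\wedge,\&,\to,\bar 0$, from which $\vee$, $\leftrightarrow$, $\neg\psi=\psi\to\bar 0$ and $\bar 1=\neg\bar 0$ are defined. Of its calculus we need only modus ponens and the lattice laws for $\vee$. An MTL-{\em chain} is a linearly ordered, bounded, commutative, integral residuated lattice. In such a chain $\wedge$ and $\vee$ are minimum and maximum, $\neg$ is order-reversing and exchanges $0$ and $1$, and
$$x\to y=1 \quad\mbox{iff}\quad x\leq y.$$
In particular, $x\leftrightarrow y=1$ iff $x=y$, and $\neg x=1$ iff $x=0$.

A {\em core expansion} \LL\ of MTL is obtained by adding at most countably many connectives, together with axiom schemata and finitary rule schemata, in such a way that $\leftrightarrow$ remains a congruence. There are denumerably many variables. An \LL-{\em chain} is an MTL-chain, with operations for the added connectives, in which every evaluation gives value $1$ to the axioms of \LL\ and the rules of \LL\ preserve the value $1$. It is {\em real} if its lattice reduct is $[0,1]$ with the usual order.

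A {\em countermodel} for $(\Gamma,\varphi)$ is an evaluation $e$ in an \LL-chain with $e[\Gamma]\subseteq\{1\}$ and $e(\varphi)<1$. If there is one, then $\Gamma\nvdash_{\LL}\varphi$, by induction on derivations. The completeness properties assert the converse.

\begin{definition}[Semilinearity, \SRC, \FSRC]
A core expansion \LL\ is \emph{semilinear} if $(\Gamma,\varphi)$ has a countermodel whenever $\Gamma\nvdash_{\LL}\varphi$. It has the \emph{strong real completeness property} (\SRC) if every such pair has a countermodel in a real \LL-chain, and the \emph{finite strong real completeness property} (\FSRC) if this holds for finite $\Gamma$.
\end{definition}

\section{Preliminaries II: consistency operators}\label{pre2}

From now on \LL\ is a semilinear core expansion of MTL.\footnote{For the sake of paraconsistency, \cite{CEG} also assumes that \LL\ does not prove $\neg(\psi\wedge\neg\psi)$. We do not need this assumption.} We write $\Fm$ for the set of formulas in the language of \LL\ enlarged by a unary connective $\bo$.

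\begin{definition}[\cite{CEG}]
The calculus \Lo\ on $\Fm$ consists of the axiom and rule schemata of \LL, the axioms
$$\mathrm{(A1)}\ \ \neg(\psi\wedge\neg\psi\wedge\bo\psi),\qquad \mathrm{(A2)}\ \ \bo\bar 1,\qquad \mathrm{(A3)}\ \ \bo\bar 0,$$
and the rules
$$\mathrm{(Cong)}\ \ \frac{(\psi\leftrightarrow\chi)\vee\delta}{(\bo\psi\leftrightarrow\bo\chi)\vee\delta}\,,\qquad
\mathrm{(Coh)}\ \ \frac{(\neg\neg\psi\wedge(\psi\to\chi))\vee\delta}{(\bo\psi\to\bo\chi)\vee\delta}\,.$$
\end{definition}

Both rules have the form ``from $\alpha\vee\delta$ derive $\beta\vee\delta$'', with $\delta$ arbitrary. The pairs $(\alpha,\beta)$ that arise in this way, for $\psi,\chi\in\Fm$, will be called {\em rule pairs}.

In a chain a disjunction has value $1$ only if one of its disjuncts does, so these rules just say that $\beta$ has value $1$ whenever $\alpha$ does. For (Cong) this is true of any operation $\bo$. Reading off the axioms and (Coh), we see that the \Lo-chains are exactly the \LL-chains with an operation $\bo$ satisfying the postulates of~\cite{CEG}:
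\begin{itemize}
\item[(c1)] $\bo(x)=0$ whenever $x\wedge\neg x>0$;
\item[(c2)] $\bo(0)=\bo(1)=1$;
\item[(c3)] $\bo(x)\leq\bo(y)$ whenever $\neg x=0$ and $x\leq y$.
\end{itemize}

\begin{example}\label{minimal}
On any \LL-chain with $0\neq 1$, the characteristic function of $\{0,1\}$ satisfies (c1)--(c3). For (c3), note that $\neg x=0$ excludes $x=0$, so that either $\bo(x)=0$ or $x=y=1$.
\end{example}

\section{Real completeness of the expansions with consistency operators}\label{main}

\subsection{Inference rules as premises}

In order to apply the completeness of \LL\ to formulas containing $\bo$, we regard each formula $\bo\psi$, for $\psi\in\Fm$, as an unanalysed atom. Let $\Fm_q\supseteq\Fm$ be the set of formulas built with the connectives of \LL\ from these atoms, the original variables, and one new variable $q$. There are denumerably many generators, so up to renaming $\Fm_q$ is the set of formulas of \LL. Hence $\vdash_{\LL}$, evaluations in \LL-chains, and the completeness properties of \LL\ all apply to $\Fm_q$.

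Given $\Gamma\cup\{\varphi\}\subseteq\Fm$, let $\Sigma\subseteq\Fm_q$ consist of $\Gamma$, the instances in $\Fm$ of (A1)--(A3), the formula $\varphi\to q$, and the formulas
\begin{equation}\label{premise}
(\alpha\to q)\vee(\beta\vee q)\qquad\mbox{for all rule pairs }(\alpha,\beta).
\end{equation}
If $e$ is a countermodel for $(\Sigma,q)$ in an \LL-chain, then $e(\varphi)\leq e(q)<1$, and
\begin{equation}\label{respect}
e(\alpha)=1\ \mbox{ implies }\ e(\beta)=1\qquad\mbox{for all rule pairs }(\alpha,\beta).
\end{equation}
Indeed, when $e(\alpha)=1$, neither $\alpha\to q$ nor $q$ has value $1$, and $\beta$ is the only disjunct of (\ref{premise}) left.

\begin{lemma}\label{key}
If $\Gamma\nvdash_{\Lo}\varphi$, then $\Sigma\nvdash_{\LL}q$.
\end{lemma}

\begin{proof}
Suppose that $q$ has a derivation from $\Sigma$ in \LL, and let $(\alpha_i,\beta_i)$, $1\leq i\leq n$, be the rule pairs whose premises (\ref{premise}) it uses. Choose a maximal set $I\subseteq\{1,\dots,n\}$ such that
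$$\Gamma\nvdash_{\Lo}\delta,\qquad\mbox{where }\ \delta=\varphi\vee\bigvee_{i\in I}\alpha_i.$$
This is possible because $I=\emptyset$ gives $\delta=\varphi$. If $i\in I$, then $\alpha_i\to\delta$ is a theorem. If $i\notin I$, then $\Gamma\vdash_{\Lo}\alpha_i\vee\delta$ by maximality, and so $\Gamma\vdash_{\Lo}\beta_i\vee\delta$ by (Cong) or (Coh). In both cases
$$\Gamma\vdash_{\Lo}(\alpha_i\to\delta)\vee(\beta_i\vee\delta).$$
Moreover, $\varphi\to\delta$ is a theorem. Now replace $q$ by $\delta$ throughout the derivation. This leaves the formulas of $\Fm$ unchanged and preserves instances of the schemata of \LL. The result is an \Lo-derivation of $\delta$ from premises that all follow from $\Gamma$ in \Lo, contrary to the choice of $\delta$.
\end{proof}

\subsection{The completeness theorems}

\begin{theorem}[Strong real completeness]\label{thm}
Let \LL\ be a semilinear core expansion of {\rm MTL} (finitary, in a countable language). Then \Lo\ has the \SRC\ if and only if \LL\ does.
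\end{theorem}

\begin{proof}
Assume that \LL\ has the \SRC\ and that $\Gamma\nvdash_{\Lo}\varphi$. By Lemma~\ref{key}, $(\Sigma,q)$ has a countermodel $e$ in a real \LL-chain $\bf B$. Thus $e[\Gamma]\subseteq\{1\}$, $e(\varphi)<1$, and (\ref{respect}) holds. Define an operation on $\bf B$ by $\bo(0)=\bo(1)=1$ and, for $0<z<1$,
\begin{equation}\label{sup}
\bo(z)=\sup\{e(\bo\psi)\ :\ \psi\in\Fm,\ \neg e(\psi)=0,\ e(\psi)\leq z\},
\end{equation}
where $\sup\emptyset=0$. It satisfies (c1), since the set in (\ref{sup}) is empty when $\neg z>0$. It satisfies (c2) by definition, and (c3) because it is non-decreasing on $(0,1]$. So $({\bf B},\bo)$ is a real \Lo-chain.

We check that $e(\bo\chi)=\bo(z)$ for every $\chi\in\Fm$, where $z=e(\chi)$.
\begin{itemize}
\item If $z\in\{0,1\}$, then $e(\chi\leftrightarrow\bar z)=1$. By (\ref{respect}) for (Cong), and by (A2) or (A3), we get $e(\bo\chi)=e(\bo\bar z)=1$.
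\item If $0<z<1$ and $\neg z>0$, then $e(\bo\chi)=0$ by (A1), and $\bo(z)=0$ by (c1).
\item If $0<z<1$ and $\neg z=0$, then $e(\bo\chi)$ belongs to the set in (\ref{sup}), and it is the greatest element of that set by (\ref{respect}) for (Coh).
\end{itemize}
Hence the restriction of $e$ to $\Fm$ is an evaluation in $({\bf B},\bo)$, and it is a countermodel for $(\Gamma,\varphi)$.

Conversely, assume that \Lo\ has the \SRC\ and that $\Gamma\nvdash_{\LL}\varphi$, with $\Gamma$ and $\varphi$ free of $\bo$. Since \LL\ is semilinear, there is a countermodel in an \LL-chain. This chain expands to an \Lo-chain by Example~\ref{minimal}, so $\Gamma\nvdash_{\Lo}\varphi$. Take a countermodel in a real \Lo-chain and forget $\bo$.
\end{proof}

The last paragraph, which is the easy direction, is the conservativity argument of \cite[Proposition~4.7]{CEG}. For finite $\Gamma$, only a finite part of $\Sigma$ matters in the other direction. This gives \cite[Corollary~4.9]{CEG} without the partial embeddability criterion used there, which is stated for finite languages only.

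\begin{corollary}[Finite strong real completeness]\label{fin}
For \LL\ as in Theorem~\ref{thm}, \Lo\ has the \FSRC\ if and only if \LL\ does.
\end{corollary}

\begin{proof}
Assume that \LL\ has the \FSRC\ and that $\Gamma\nvdash_{\Lo}\varphi$ with $\Gamma$ finite. Let $F$ consist of $\bar 0$, $\bar 1$ and all subformulas of members of $\Gamma\cup\{\varphi\}$, including those in the scope of $\bo$. In the definition of $\Sigma$, restrict (A1) and the rule pairs to $\psi,\chi\in F$. The resulting set is finite and does not derive $q$, by Lemma~\ref{key}, so we obtain a countermodel $e$ in a real \LL-chain $\bf B$.

Define $\bo$ as before, with $\psi$ ranging over $F$ in (\ref{sup}). The same verification gives (c1)--(c3), and $e(\bo\chi)=\bo(e(\chi))$ for $\chi\in F$. By induction on formulas, the evaluation in $({\bf B},\bo)$ that agrees with $e$ on the original variables agrees with $e$ on $F$. It is therefore a countermodel for $(\Gamma,\varphi)$. The converse is proved as in the theorem, with $\Gamma$ finite.
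\end{proof}

Chain completeness \cite[Proposition~4.4]{CEG}, from which the original proof starts, has not been used. It too follows from the lemma.

\begin{corollary}[Chain completeness]
For \LL\ as in Theorem~\ref{thm}, \Lo\ is semilinear.
\end{corollary}

\begin{proof}
Let $\Gamma\nvdash_{\Lo}\varphi$. By Lemma~\ref{key} and the semilinearity of \LL, the pair $(\Sigma,q)$ has a countermodel $e$ in some \LL-chain. On the subalgebra $e[\Fm]$ put $\bo(e(\chi))=e(\bo\chi)$. This is well defined by (\ref{respect}) for (Cong). It satisfies (c1) and (c2) by (A1)--(A3), and (c3) by (\ref{respect}) for (Coh). So $e$ restricts to a countermodel for $(\Gamma,\varphi)$ in an \Lo-chain.
\end{proof}

\begin{remark}
The LFIs of~\cite{CEG} are degree-preserving companions of the logics \Lo. In them, $\psi$ follows from $\varphi_1,\dots,\varphi_n$ when $(\varphi_1\wedge\dots\wedge\varphi_n)\to\psi$ is valid in all \Lo-chains. By Corollary~\ref{fin}, real chains suffice for this test whenever \LL\ has the \FSRC.
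\end{remark}

\section{Concluding remarks}\label{conclu}

We have obtained the real completeness theorem of~\cite{CEG} from one substitution and one supremum, applying the completeness of \LL\ to an explicit set of premises. The proof of Lemma~\ref{key} uses nothing about (Cong) and (Coh) except that they allow an arbitrary side disjunct $\delta$. It therefore applies unchanged to other expansions by axioms and rules of this form, such as the logics with an inconsistency operator of \cite[Section~7]{CEG}. The part that depends on the particular connective is the definition (\ref{sup}) of the real operation, together with its verification.

\end{document}
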